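# The Price of Unknown Trajectories: Tight Deadline Bounds for IID Client-Edge Association Under Markov Mobility

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning, a mobile client can upload at any edge access point (AP) that it visits before a deadline, and this choice can make the data at the edge IID. We determine how much longer the deadline must be when future trajectories are unknown. Clients follow a known Markov chain in equilibrium. Each AP holds at least a share $1/m$ of the population, and each data class at least a share $1/C$, where $2\le C\le m$. A deadline is sufficient if, for every placement of the classes, each class can be spread over the APs exactly as the population is, in expectation. We prove that the largest possible ratio of the shortest online deadline to the shortest offline deadline is**

$$\Theta\Big(\min\Big\{\sqrt{\log C\,\log m},\ \frac{\log m}{\log C}\Big\}+\log\log C\Big).$$

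**For reversible chains the last term disappears. The ratio is $\Theta(\sqrt{\log m})$ for bounded $C$ and peaks at $\Theta(\log^{2/3}m)$. The upper bound is attained by a rule in which each client considers only two upload slots. For known time-varying chains and prescribed loads of at least $1/m$ per AP, to be met from every starting AP and slot, the worst-case ratio is $\Theta(\log m)$.**

***Index Terms*—Hierarchical federated learning, client-edge association, non-IID data, stopping rules, mixing times.**

## I. Introduction

Hierarchical federated learning (HFL) averages client models at edge APs before combining them in the cloud [2]. Its convergence bounds depend on the *upward divergence*, which measures how far the data aggregated at each AP is from the global data [1], [3]. This divergence is large when data depends on location.

Liu, Zheng, Wu and Chen [1] observed that mobility offers a remedy. A client passes several APs before the aggregation deadline, so a controller can choose where it uploads. They designed an offline controller for known trajectories and an online controller for unknown ones. In their experiments, longer deadlines helped and the offline controller performed better. This leaves a basic question: *how much extra time makes up for not knowing the trajectories?*

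There are three difficulties. (1) *Hindsight:* an offline controller can select the best point of a path, whereas an online controller must stop without seeing the rest. For general dependent sequences there is no constant-factor comparison of their rewards [13]. (2) *A hard deadline:* classical stopping rules reach equilibrium in short expected time [7], [8], but every client must upload on time. (3) *The size of the classes:* a large class cannot be concentrated at one AP. Results about the worst starting state therefore do not determine its deadline.

In this paper, we answer the question up to universal constants for known Markov mobility and worst-case data placement. We turn the existence of an offline association into estimates on how quickly uncontrolled motion flattens a class. One online decision then removes the remaining imbalance.

Our contributions are as follows.

- For a common chain in equilibrium, we determine the worst-case ratio of online to offline deadlines for all $2\le C\le m$, with and without reversibility (Theorem 1). The reversible endpoint $C=m$ is essentially due to Hermon and Peres [6].
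- We give a two-checkpoint rule whose deadline is within a factor 32 of the best online deadline on every such chain (Proposition 1).
- For bounded $C$, if offline control achieves total variation error $\varepsilon$ for all placements, then online control achieves error $O(\varepsilon)$ with a deadline longer by a factor $O(\sqrt{\log(1/\varepsilon)})$. This factor does not depend on $m$ and cannot be improved (Theorems 2 and 5).
- For time-varying chains and prescribed loads that are attainable offline from every start, we show that the tight factor is $\log m$ (Theorems 4 and 5).

Section II gives the model and main theorem, and Section III the association framework. Sections IV and V give the upper and lower bounds. Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries

We write $\log$ for $\log_2$. All implicit constants are universal.

### A. Federated Learning

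A *class* is a set of clients with the same label histogram, and all clients hold equally much data. Class $c$ has population share $q_c\ge 1/C$ and histogram $d_c$. Its *upload law* $\nu_c$ gives the expected fraction of the class that uploads at each AP. The histogram at AP $j$ is

$$\bar d_j=\frac{\sum_c q_c\nu_c(j)d_c}{\sum_c q_c\nu_c(j)}.$$

If all classes have the same upload law, every $\bar d_j$ equals the global histogram. For two classes with different histograms, the converse also holds.

### B. Client Mobility Model

Clients move independently on a finite set $\mathcal M$ of at least two APs. Each follows a known irreducible Markov chain $(X_s)_{s\ge0}$ with transition matrix $P$ and stationary law $\pi$. We assume $\pi(x)\ge1/m$ for all $x$. For uniform $\pi$, one can take $m=|\mathcal M|$.

The population starts in equilibrium. The initial law $\mu$ of a class therefore satisfies $\mu\le C\pi$. We call such a law, and its density $u=\mu/\pi$, *$C$-warm*. For $C\ge2$, every $C$-warm law arises in this way: give it share $1/C$, and let the other clients form the *complementary class*, with law $(C\pi-\mu)/(C-1)$.

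Let $T_A=\min\{s\ge0:X_s\in A\}$, and let $T_x^+$ be the first positive time at $x$. We write $\mu(f)=\sum_x\mu(x)f(x)$. Norms, inner products and adjoints are taken with respect to $\pi$. The chain is *reversible* if $P^*=P$.

### C. Problem Formulation

An *offline rule* with deadline $\tau$ selects an upload slot $T\in\{0,\dots,\tau\}$ using the whole trajectory and extra randomness. The rule is *online* if $T$ is a randomized stopping time. Its upload law is the law of $X_T$.

These definitions cover centralized controllers that observe all clients. Following a uniformly chosen client of a class turns such a controller into a rule of the corresponding kind.

Let $\tau_{\rm off}(C)$ be the least deadline at which every $C$-warm law has an offline rule with upload law $\pi$. Define $\tau_{\rm on}(C)$ in the same way with online rules. Then $1\le\tau_{\rm off}(C)\le\tau_{\rm on}(C)$, and both are finite by Proposition 1 below. The *price of unknown trajectories* is

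$$R(m,C)=\sup_P\frac{\tau_{\rm on}(C)}{\tau_{\rm off}(C)},$$

where the supremum is over the chains of Section II-B. Let $R_{\rm rev}(m,C)$ be the supremum over reversible ones.

**Theorem 1:** For $2\le C\le m$, put

$$\Psi(m,C)=\min\Big\{\sqrt{\log C\,\log m},\ \frac{\log m}{\log C}\Big\}.$$

Then

$$R_{\rm rev}(m,C)=\Theta\big(\Psi(m,C)\big),\qquad R(m,C)=\Theta\big(\Psi(m,C)+\log\log C\big).$$

*Proof:* The upper bounds follow from Theorem 2 with $\gamma=1$ and $\varepsilon=0$, together with Theorem 3. The lower bounds follow from Theorem 5(i) and (ii). Outside the ranges stated there, the corresponding term is $O(1)$, while both ratios are at least 1. □

Table I lists the main regimes. Its middle row uses $\Psi^3\le\log^2m$, with equality at $\log C=\log^{1/3}m$.

**TABLE I. Order of the Price of Unknown Trajectories**

| Class parameter | Reversible chains | All chains |
|---|---|---|
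| Bounded $C$ | $\sqrt{\log m}$ | $\sqrt{\log m}$ |
| Worst $C$ | $\log^{2/3}m$ | $\log^{2/3}m$ |
| $C=m$ | $1$ | $\log\log m$ |

## III. Association Framework

We first describe what the two kinds of rule can achieve, and then give the online algorithm.

### A. Trajectory Analysis

The following two facts are standard.

**Lemma 1:** An initial law $\mu$ has an offline rule with deadline $\tau$ and upload law $\nu$ if and only if

$$\mathbb P_\mu(T_A\le\tau)\ge\nu(A)\quad\text{for all }A\subseteq\mathcal M.\tag{1}$$

*Proof:* Give each trajectory a supply equal to its probability, give AP $x$ the demand $\nu(x)$, and join each trajectory to the APs it visits. Rules correspond to feasible flows, and (1) is the cut condition of the max-flow min-cut theorem. □

**Lemma 2:** Suppose that the initial laws $\mu$ and $\pi$ have online rules with deadline $t$ and a common upload law $\nu$. Then, for every integer $N>t$, we have entrywise

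$$\sum_{s=t}^{N-1}\mu P^s\le\sum_{s=0}^{N-1}\nu P^s\le(N+t)\pi,\qquad \sum_{s=0}^{N+t-1}\mu P^s\ge(N-t)\pi.\tag{2}$$

*Proof:* Under either rule, the strong Markov property shows that the expected occupation measure during $[T,T+N-1]$ is $\sum_{s<N}\nu P^s$. This window contains $[t,N-1]$ and lies in $[0,N+t-1]$. □

Lemma 2 applies when $\mu$ has upload law $\pi$, since $T=0$ works from $\pi$. It also applies when $\mu$ and its complementary class have *any* common upload law, since their mixture is $\pi$.

### B. The Two-Checkpoint Rule

A *waiting kernel* of length $t$ is a convex combination $Q=\sum_{s=0}^tp_sP^s$. It describes motion for a random time that is independent of the trajectory. Waiting kernels preserve $\pi$ and $C$-warmness. Call $Q$ *$\zeta$-flat* if

$$|\mu Q(A)-\pi(A)|\le\pi(A)/4+\zeta\quad\text{for all }C\text{-warm }\mu\text{ and all }A.\tag{3}$$

> **Algorithm 1: Two-Checkpoint Association**
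>
> **Input:** a waiting kernel $Q=\sum_sp_sP^s$ and a class law $\mu$.
>
> 1. For $r\in[0,1]^{\mathcal M}$, define
> $$\nu_r(y)=\mu Q(y)\,r(y)+\sum_x\mu Q(x)\,(1-r(x))\,Q(x,y).$$
> Minimize $\|\nu_r-\pi\|_{\rm TV}$ over $r$ by linear programming.
> 2. Each client of the class draws $S_1,S_2$ independently from $(p_s)$.
> 3. At slot $S_1$, the client uploads with probability $r(X_{S_1})$. Otherwise it uploads at slot $S_1+S_2$.

**Lemma 3:** Let $C\ge2$, and let $Q$ be $\zeta$-flat of length $t$. For every $C$-warm $\mu$, Algorithm 1 has deadline $2t$ and satisfies $\|\nu_r-\pi\|_{\rm TV}\le4\zeta$.

In particular, a relative imbalance of up to 25% at every AP can be removed exactly. This identifies the online deadline. Let $t_{\rm avg}(C)$ be the least $t\ge1$ for which

$$W_t=\frac1t\sum_{s=t}^{2t-1}P^s$$

is $0$-flat. It is finite by the ergodic theorem.

**Proposition 1:** For $C\ge2$, we have $t_{\rm avg}(C)/8\le\tau_{\rm on}(C)\le4t_{\rm avg}(C)$. Algorithm 1 with $Q=W_{t_{\rm avg}(C)}$ gives every $C$-warm law the upload law $\pi$, with deadline at most $32\tau_{\rm on}(C)$.

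*Proof of Lemma 3 and Proposition 1:* See Appendix A. □

The guarantee has a direct meaning for finite populations. Suppose that a class has $n_c$ clients with a $C$-warm empirical starting law. Its number of uploads at AP $j$ is a sum of independent Bernoulli variables with total mean $n_c\pi(j)$. The variance is therefore at most $n_c\pi(j)(1-\pi(j))$, which is the variance under IID assignment.

When $C=m$, every point mass is $C$-warm, so each client can take its own starting AP as $\mu$. The chosen APs are then exactly IID with law $\pi$, for arbitrary client data, and no label information is used.

## IV. From Offline to Online Control

### A. Few Classes

The first bound needs only a weak offline guarantee, and needs it only for 2-warm laws.

**Theorem 2:** Let $\tau\ge1$ be an integer, $0<\gamma\le1$ and $0\le\varepsilon\le1/2$. Suppose that

$$\mathbb P_\mu(T_A\le\tau)\ge\gamma\pi(A)-\varepsilon\quad\text{for all 2-warm }\mu\text{ and all }A.\tag{4}$$

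Put $\sigma=\max\{1/m,\varepsilon\}$. For every $C\ge2$, every $C$-warm law has an online rule with deadline

$$O\Big(\frac\tau\gamma\Big(\sqrt{\log C\,\log(1/\sigma)}+\log C\Big)\Big)$$

whose upload law is within total variation distance $16C\varepsilon/\gamma$ of $\pi$.

*Proof:* See Appendix B. □

Condition (4) holds with $\gamma=1$ if offline control has total variation error at most $\varepsilon$. It holds with $\varepsilon=0$ if offline control gives each AP a fraction $\gamma$ of its share. In the second case the online rule is exact, even though the offline rule need not be.

The proof considers the expected time spent in a set, as a function of the starting AP. If this function is appreciable on more than half of the network, positive and negative imbalances cancel. Otherwise (4) forces its mass to spread over many orders of magnitude, which also reduces the imbalance. Balancing these two gains produces the square root.

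### B. Many Classes

When $C$ is large, offline feasibility forces clients to leave small sets quickly. This gives a different bound.

**Theorem 3:** For $2\le C\le m$,

$$\tau_{\rm on}(C)=O\Big(\frac{\log m}{\log C}+\log\log C\Big)\,\tau_{\rm off}(C).$$

If $P$ is reversible, the term $\log\log C$ can be omitted.

*Proof:* See Appendix C. □

### C. Time-Varying Mobility and Prescribed Loads

The model of [1] allows transition matrices to vary with the client and the slot. Bandwidth limits may also call for loads other than $\pi$. The next result applies to each client separately and needs no stationary law.

**Theorem 4:** Let a client follow a known, possibly time-varying Markov chain, and let $\nu$ be a law with $\nu(x)\ge1/m$ for all $x$. Suppose that, from every starting AP and slot, some offline rule attains $\nu$ within $\tau$ further slots. Then, from every such start, some online rule attains $\nu$ within $O(\tau\log m)$ further slots.

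*Proof:* See Appendix D. □

## V. Worst-Case Performance

We now show that these bounds are tight. Say that a law $\mu$ is *balanceable by time $t$* if it and its complementary class have online rules with deadline $t$ and a common upload law. That common law is arbitrary. Thus the first two lower bounds hold even when the online controller may choose the AP loads freely.

**Theorem 5:** Let $2\le C\le m$.

(i) If $\log m\ge100\log C$, there is a symmetric chain on at most $m$ APs with $\tau_{\rm off}(C)=O(\log m/\Psi(m,C))$, on which some $C$-warm law needs time $\Omega(\log m)$ to become balanceable. The same law needs online deadline $\Omega(\log m)$ to come within total variation distance $1/(10m)$ of $\pi$.

(ii) If $\log\log C\ge7$, there is a doubly stochastic chain on at most $C$ APs with $\tau_{\rm off}(C)=O(1)$, on which some $C$-warm law needs time $\Omega(\log\log C)$ to become balanceable.

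(iii) If $m\ge64$, there is a time-homogeneous chain on at most $m$ APs on which the uniform upload law is attainable offline from every start with deadline $O(\log m)$. From some start, it requires online deadline $\Omega(\log^2m)$.

*Proof:* See Appendix E. □

Taking $C=2$ and $m$ of order $1/\varepsilon$ in (i) shows that the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 2 is necessary.

The network in (i) consists of geometrically shrinking regions, with an entrance at every $L$-th region. An offline controller knows how deep a client will travel, so one entrance can supply $L$ regions. An online controller must divide the same arrivals among those regions in advance.

## VI. Related Works and Discussion

*Mobility in HFL.* Feng et al. [4] and Chen et al. [5] analyze convergence under Markov mobility, without choosing the upload point along a trajectory. Liu et al. [1] introduce the control problem studied here. Their online guarantee is a regret bound under IID coefficients, and does not address the deadline needed for IID edge data. Wang et al. [3] analyze hierarchical SGD under fixed and random groupings.

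*Stopping rules and mixing.* Aldous [8] and Lovász and Winkler [7] relate exact stopping rules to mixing. Lemma 2 is a shift argument from that theory, and Proposition 1 is a warm-start counterpart of the relation between bounded stopping rules and pointwise mixing in [7]. Peres and Sousi [9] and Oliveira [10] characterize total variation mixing by hitting times of large sets. Hermon [11] does the same for the relaxation time, but the usual passage from relaxation time to pointwise mixing loses a factor $\log m$.

The closest result is that of Hermon and Peres [6]. For reversible chains, they characterize worst-start $L_2$ mixing by escape probabilities, which essentially gives $R_{\rm rev}(m,m)=O(1)$. Theorem 1 shows that the constant-factor comparison fails for warm starts even under reversibility, and fails for worst starts without it. It also gives the exact order of the loss in each case.

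*Techniques.* Tracking a concave bound on the imbalance of sets goes back to Lovász and Simonovits [12]. Waiting to leave a set defined by an averaging operator, as in Appendix C, adapts an idea from [6]. The examples in Theorem 5(ii) and (iii) are variants of the greasy ladder in [9] and of the double-or-nothing examples of prophet theory [13]. Giving an online player more time than a prophet has been studied for independent rewards as competition complexity [14].

*Scope.* We compare two deadlines, each taken over the worst data placement, and do not claim the same ratio for each fixed placement. The transition law is known, and loads are controlled in expectation. We do not optimize the downward divergence of [1] or prove a new rate for model training. The lower bounds are asymptotic, and their constants are not tuned for small networks.

## VII. Conclusion

For known Markov mobility in equilibrium and worst-case data placement, we have determined how much trajectory prediction can shorten the deadline for IID edge data. The largest saving is of order $\sqrt{\log m}$ when every class has a constant share of the population, and of order $\log^{2/3}m$ over all class sizes. A rule with two checkpoints achieves these guarantees without any prediction.

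## Appendix A: Proofs of Lemma 3 and Proposition 1

*Lemma 3.* Let $u$ be any $C$-warm density, and let $h$ satisfy $\|h^+\|_\infty+\|h^-\|_\infty\le1$. Integrating (3) over the level sets of $h^+$ and $h^-$ gives

$$|\langle u-1,Qh\rangle|\le\|h\|_1/4+\zeta.\tag{5}$$

Let $\mathcal F$ be the set of functions with $\pi(f)=0$ and $\max f-\min f\le1$. Then $\|\nu_r-\pi\|_{\rm TV}=\max_{f\in\mathcal F}(-\nu_r(f))$, and $\nu_r$ is affine in $r$. By the minimax theorem, it suffices to find for each $f\in\mathcal F$ some $r$ with $\nu_r(f)\ge-4\zeta$.

Put $g=Qf\in\mathcal F$. Applying (5) to $h=f$ and the 2-warm density $1+\mathbf 1_{\{g>0\}}-\pi(g>0)$ gives

$$\|g\|_1\le\|f\|_1/2+2\zeta.$$

Now take $u=\mu/\pi$ and $r=\mathbf 1_{\{f\ge g\}}$. Since $f-g$ has mean zero, $\pi((f-g)^+)=\|f-g\|_1/2$. Two applications of (5) give

$$\begin{aligned}
\nu_r(f)&=\langle u,Qg\rangle+\langle u,Q(f-g)^+\rangle\\
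&\ge-\tfrac14\|g\|_1+\tfrac38\|f-g\|_1-2\zeta\\
&\ge\tfrac38\|f\|_1-\tfrac58\|g\|_1-2\zeta\ \ge\ -4\zeta.\qquad\square
\end{aligned}$$

*Proposition 1.* Lemma 3 gives deadline at most $4t_{\rm avg}(C)$. Conversely, let $t=\tau_{\rm on}(C)$ and let $\mu$ be $C$-warm. Apply the upper bound in (2) to $\mu P^{7t}$ with $N=9t$, and the lower bound to $\mu P^{8t}$ with $N=7t$. This gives $\frac34\pi\le\mu W_{8t}\le\frac54\pi$. Hence $t_{\rm avg}(C)\le8t$. □

## Appendix B: Proof of Theorem 2

Define

$$K=\frac1\tau\sum_{s=0}^{\tau-1}P^s,\qquad K'=\frac1{2\tau}\sum_{s=0}^{2\tau-1}P^s,\qquad G=\frac{K+K'}2,\qquad\zeta=\frac{4C\varepsilon}\gamma.$$

Fix $0<\beta\le1/16$ and a $C$-warm density $u$. The function $v_k=(G^*)^k(u-1)$ has mean zero and satisfies $|v_k|\le C$. We claim that, for all $k\ge0$ and all $A$,

$$|\langle v_k,\mathbf 1_A\rangle|\le a_k\,\pi(A)^{1-\beta}+\zeta,\qquad a_k=C\Big(1-\frac{\gamma\sqrt\beta}{128}\Big)^k.\tag{6}$$

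This is clear for $k=0$. Assume it for $k$, fix $A$, and put $\alpha=\pi(A)$. If $\alpha\le4\varepsilon/\gamma$, the claim for $k+1$ follows from $|v_{k+1}|\le C$. So assume $\alpha>4\varepsilon/\gamma$.

*Step 1: using the offline guarantee.* For $0<\lambda<1$, put

$$F(\lambda)=\pi(K\mathbf 1_A>\lambda),\qquad \tilde F(\lambda)=\pi(K'\mathbf 1_A>\lambda).$$

Both functions have integral $\alpha$ over $(0,1)$. Let $\mu_*$ be the 2-warm law obtained by filling the APs up to $2\pi$, in increasing order of $K'\mathbf 1_A$, until mass 1 is used. Then

$$\delta:=\mu_*(K'\mathbf 1_A)=\int_0^1(2\tilde F(\lambda)-1)^+\,d\lambda.$$

Suppose that the chain enters $\{K\mathbf 1_A>\lambda\}$ by time $\tau$. The $\tau$ slots starting at that entry lie in $[0,2\tau-1]$, and in expectation more than $\lambda\tau$ of them are spent in $A$. Thus (4) gives

$$\delta\ge\frac\lambda2\big(\gamma F(\lambda)-\varepsilon\big).\tag{7}$$

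*Step 2: two bounds.* Integrating (6) over the level sets of $K\mathbf 1_A$ gives

$$|\langle v_k,K\mathbf 1_A\rangle|\le a_k\int_0^1F^{1-\beta}+\zeta.\tag{8}$$

Since $v_k$ has mean zero, we may apply (6) to either a level set of $K'\mathbf 1_A$ or its complement. Also $\min\{\tilde F,1-\tilde F\}=\tilde F-(2\tilde F-1)^+$. Jensen's inequality therefore gives

$$|\langle v_k,K'\mathbf 1_A\rangle|\le a_k\int_0^1\min\{\tilde F,1-\tilde F\}^{1-\beta}+\zeta\le a_k(\alpha-\delta)^{1-\beta}+\zeta.\tag{9}$$

The coefficients of $a_k$ in (8) and (9) are both at most $\alpha^{1-\beta}$, the first by Jensen's inequality. It suffices to show that one of them is at most $(1-\gamma\sqrt\beta/64)\alpha^{1-\beta}$. Averaging (8) and (9) then proves (6) for $k+1$.

*Step 3: the dichotomy.* If $\delta\ge\gamma\alpha\sqrt\beta/32$, then (9) has the required gain, because $(1-z)^{1-\beta}\le1-z/2$ on $[0,1]$.

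Otherwise put $\theta=e^{-4/\sqrt\beta}$. By (7),

$$\int_\theta^1F\le\frac{2\delta}\gamma\ln\frac1\theta+\frac\varepsilon\gamma\le\frac\alpha4+\frac\alpha4.$$

Hence $y=\alpha^{-1}\int_0^\theta F\ge1/2$. Hölder's inequality on $(0,\theta)$ and on $(\theta,1)$ gives

$$\begin{aligned}
\alpha^{\beta-1}\int_0^1F^{1-\beta}&\le\theta^\beta y^{1-\beta}+(1-y)^{1-\beta}\\
&\le2^\beta-\tfrac12(1-\theta^\beta)\ \le\ 1+\beta-\sqrt\beta\ \le\ 1-\tfrac34\sqrt\beta.
\end{aligned}$$

Here we used $y^{1-\beta}+(1-y)^{1-\beta}\le2^\beta\le1+\beta$ and $\theta^\beta=e^{-4\sqrt\beta}\le1-2\sqrt\beta$. So (8) has the required gain, and (6) follows.

*Step 4: the parameters.* Choose

$$\beta=\min\Big\{\frac1{16},\frac{\log C}{\log(1/\sigma)}\Big\},\qquad k=\Big\lceil\frac{128\ln(4C^2)}{\gamma\sqrt\beta}\Big\rceil.$$

Then $\sigma^{-\beta}\le C$ and $a_k\le1/(4C)$. If $\pi(A)\ge\sigma$, the right side of (6) is at most $\pi(A)/4+\zeta$. A nonempty set with $\pi(A)<\sigma$ has $\pi(A)<\varepsilon$, so the left side is at most $C\varepsilon\le\zeta$.

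Thus $G^k$ is $\zeta$-flat and has length at most $2\tau k$. Lemma 3 completes the proof. □

## Appendix C: Proof of Theorem 3

Put $\tau=\tau_{\rm off}(C)$. By Lemma 1, condition (4) holds with $\gamma=1$ and $\varepsilon=0$. Theorem 2 covers bounded $C$, so assume that $C$ exceeds a sufficiently large universal constant.

Let $K'$ and $G$ be as in Appendix B, and put $J=W_\tau$. For a set $B$, let $e_B(x)=\mathbb P_x(X_0,\dots,X_\tau\in B)$. Applying (1) to the complement of $B$ gives

$$\mu(e_B)\le\pi(B)\quad\text{for all }C\text{-warm }\mu.\tag{10}$$

**Lemma 4:** Let $H>0$, $0\le h\le H$, $\pi(h)\le1$ and $\lambda\ge\sqrt{8H}$. Then $\mu(Jh)\le\lambda$ for all $C$-warm $\mu$, and

$$\pi\big((Jh-\lambda)^+\big)\le\frac{4H}{\lambda C}.$$

*Proof:* Let $B=\{K'h>\lambda/4\}$, so that $\pi(B)\le4/\lambda$. If the chain is first outside $B$ at a time $T\le\tau$, then $[\tau,2\tau-1]\subseteq[T,T+2\tau-1]$. The conditional expected average of $h$ over $[\tau,2\tau-1]$ is then at most $2K'h(X_T)\le\lambda/2$. Together with (10), this gives

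$$Jh\le\lambda/2+He_B,\qquad\mu(He_B)\le4H/\lambda\le\lambda/2.$$

The first claim follows.

Let $S=\{He_B>\lambda/2\}$. If $\pi(S)\ge1/C$, then $\pi(\cdot\mid S)$ is $C$-warm and violates the last inequality. So $\pi(S)<1/C$, and some $C$-warm law equals $C\pi$ on $S$. Hence $\pi(He_B\mathbf 1_S)\le4H/(\lambda C)$. Finally, $(Jh-\lambda)^+\le He_B\mathbf 1_S$. □

Let $Z_k(H)$ be the maximum of $\mu(J^kh)$ over $C$-warm $\mu$ and functions $0\le h\le H$ with $\pi(h)\le1$. It is nonincreasing in $k$, since $\mu J$ is $C$-warm. For $k\ge1$ and any $h\ge0$, Lemma 4 and scaling give

$$\mu(J^kh)\le\sqrt{8\|h\|_\infty\pi(h)}.\tag{11}$$

Split $Jh$ into $\min\{Jh,\lambda\}$ and $(Jh-\lambda)^+$ at $\lambda=\sqrt{8H}$. The second part is at most $H$ and has mean at most $\sqrt{2H}/C$. Applying (11) to it yields

$$Z_{k+1}(H)\le Z_k(\sqrt{8H})+4H^{3/4}C^{-1/2}\qquad(k\ge1).\tag{12}$$

*Step 1: moderate heights.* We show that $Z_{k_0}(\sqrt C)\le b$ for a universal $b\ge1$. Here $k_0=O(\log\log C)$ in general, and $k_0=4$ for reversible chains.

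Starting from $\sqrt C$, the iterates of $H\mapsto\sqrt{8H}$ decrease and are at most 16 after $i=\lceil\log\log C\rceil$ steps. By (12),

$$Z_{i+1}(\sqrt C)\le16+4iC^{-1/8}=O(1).$$

Now let $P$ be reversible, so that $J^*=J$. For a $C$-warm density $u$, put $v=J^2u\le C$. If $z=\pi(v>\lambda)>0$, testing against $h=\mathbf 1_{\{v>\lambda\}}/z$ and using (11) and (12) gives

$$\lambda\le Z_2(1/z)\le5z^{-1/4}+4z^{-3/4}C^{-1/2}.$$

One of the two terms is at least $\lambda/2$, so $z\le(10/\lambda)^4+(8/\lambda)^{4/3}C^{-2/3}$. Consequently,

$$\|J^2u\|_2^2\le1+\int_1^C2\lambda\,\pi(v>\lambda)\,d\lambda\le1+10^4+48.$$

Any $0\le h\le C$ with $\pi(h)\le1$ lies below a $C$-warm density $u'$. By Cauchy–Schwarz, $\langle u,J^4h\rangle\le\langle J^2u,J^2u'\rangle=O(1)$.

*Step 2: all heights.* Put $\theta=\sqrt8\,C^{-1/4}$. We claim that, for all $i\ge0$, $h\ge0$ and $C$-warm $\mu$,

$$\mu(J^{k_0+i}h)\le b\,\pi(h)+(2\sqrt\theta)^i\sqrt{8\|h\|_\infty\pi(h)}.\tag{13}$$

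The case $i=0$ follows from (11). For the induction step, scale so that $\pi(h)=1$, and put $H=\|h\|_\infty$. If $H\le\sqrt C$, use Step 1.

Otherwise $\theta H\ge\sqrt{8H}$. Write $Jh=h_1+h_2$, where $h_1=\min\{Jh,\theta H\}$. Lemma 4 gives $\pi(h_2)\le4/(\theta C)\le\theta$. Both parts therefore satisfy $\|h_j\|_\infty\pi(h_j)\le\theta H$, and their means sum to 1. Adding the induction hypotheses for $h_1$ and $h_2$ proves (13).

For large $C$ we have $2\sqrt\theta\le C^{-1/16}$. Apply (13) to $h=\mathbf 1_{\{y\}}/\pi(y)\le m$ for each $y$. For some $k_1=k_0+O(\log m/\log C)$, we obtain

$$(J^*)^{k_1}u\le b':=b+1\quad\text{for every }C\text{-warm density }u.\tag{14}$$

*Step 3: flatness.* Put $v=(G^*)^{k_2}\big((J^*)^{k_1}u-1\big)$, so that $|v|\le b'$. Apply (6) with $b'$ in place of $C$ and $\beta=1/16$. For a universal $k_2$, it gives $\pi(v^\pm)\le1/(4b')$.

We may assume $C\ge4b'^2$. Each of $4b'v^+$ and $4b'v^-$ then lies below a $C$-warm density. By (14), $0\le(J^*)^{k_1}v^\pm\le1/4$, and so $|(J^*)^{k_1}v|\le1/4$.

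Thus $J^{k_1}G^{k_2}J^{k_1}$ is $0$-flat and has length $O(k_1\tau)$. Lemma 3 completes the proof. □

## Appendix D: Proof of Theorem 4

For a fixed start and deadline, the online upload laws form a convex polytope. By separation, it suffices to find, for each nonzero $f$ with $\nu(f)=0$, a rule with $\mathbb Ef(X_T)\ge0$ and a deadline that does not depend on $f$.

Put $b=\nu(f^+)=\nu(f^-)$, so that $|f|\le bm$. By hypothesis, each block of $\tau$ steps visits any set $A$ with conditional probability at least $\nu(A)$.

We first define a fallback. Wait up to $\lceil\log m\rceil$ blocks for the set $\{f\ge-2b\}$, and stop at the end if it is not reached. This set has $\nu$-measure at least $1/2$, so the failure probability is at most $1/m$. From any start, the fallback earns at least $-3b$ in expectation.

Next, $\int_{b/2}^{bm}\nu(f\ge\lambda)\,d\lambda\ge b/2$. Hence some $\lambda>0$ satisfies

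$$\lambda a\ge\frac b{2\ln(2m)},\qquad\text{where }a=\nu(f\ge\lambda).$$

Wait up to $k=\lceil6\ln(2m)\rceil$ blocks for $\{f\ge\lambda\}$, and use the fallback on failure. The failure probability is at most $(1-a)^k\le1/(1+ka)$. The expected reward is therefore at least

$$\frac{ka\lambda-3b}{1+ka}\ge0.$$

The rule uses $O(\log m)$ blocks. □

## Appendix E: Proof of Theorem 5

Each example starts from an irreducible chain on levels $\{0,\dots,\ell\}$. The levels have weights $w_k$ that are powers of $1/4$, with $w_0=1$ and $w_{k+1}\le w_k/4$. Let $\rho$ be the law proportional to $w$. Then $\rho(0)\ge3/4$ and $\rho(\{k,\dots,\ell\})\le\frac43\rho(k)$.

**Lemma 5:** Let $\mu$ be a law on the levels, $D\ge1$ an integer and $0<\kappa\le1$. Suppose that $\mathbb E_0T_0^+\le2$ and that, for every $k\ge1$,

(a) $\mathbb P_\mu(X_s\ge k\text{ for all }s\le D)\le\rho(k)$;

(b) $\mathbb P_0(T_k\le D,\ T_k<T_0^+)\ge\kappa\rho(k)/D$.

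Then $\mu$ has an offline rule with upload law $\rho$ and deadline $O(D/\kappa)$.

*Proof:* We check (1) for a nonempty proper set $A$. If $0\in A$, let $k$ be the least level outside $A$. By (a), the probability of missing $A$ up to time $D$ is at most $\rho(k)\le1-\rho(A)$.

If $0\notin A$, let $k=\min A$. Then $\rho(A)\le\min\{\frac14,\frac43\rho(k)\}$. By (a), the chain reaches 0 by time $D$ with probability at least $3/4$.

From 0, consider the first $N=\lceil8D/\kappa\rceil$ excursions. Call one *good* if it reaches $k$ within $D$ steps. This has probability $p\ge\kappa\rho(k)/D$. Let $q$ be the probability that a good one among them starts by time $8N$.

By Markov's inequality, each of these excursions starts by time $8N$ with probability at least $3/4$. With probability at least $3/4-q$, it does so and no earlier excursion is good. Summing over the first good excursion gives $q\ge Np(3/4-q)$. Hence $q\ge\min\{1/2,2\rho(k)\}$, and $A$ is hit by time $2D+8N$ with probability at least $\frac34q\ge\rho(A)$. □

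When $\rho$ is stationary, the condition on $T_0^+$ is automatic, since $\mathbb E_0T_0^+=1/\rho(0)$.

*From levels to APs.* Replace level $k$ by $w_k/w_\ell$ APs. At each step, choose the next level by the level chain and then a uniform AP in that level. There are at most $4/(3w_\ell)$ APs, and their uniform law projects to $\rho$. If $\rho$ is stationary for the level chain, the AP chain is doubly stochastic. If the level chain is reversible with respect to $\rho$, the AP chain is symmetric.

From slot 1 onward, the AP is uniform within its level, given the whole level path. An offline rule for the levels, started at slot 1, thus yields the uniform upload law at the cost of one slot. In the stationary case, the level law at slot 1 is still $C$-warm. For the online bounds, we spread the initial law uniformly within each level. Note that level $\ell$ is a single AP.

### Proof of (i)

Put

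$$\ell=\lfloor\tfrac12\log m\rfloor-1,\qquad w_k=4^{-k},\qquad L=\Big\lceil\max\Big\{2,\ \log C,\ \sqrt{\ell/\log C}\Big\}\Big\rceil.$$

Then $\ell\ge40\log C$ and $L=O(\log m/\Psi(m,C))$. Call the levels that are positive multiples of $L$ *gates*. The transitions are:

- $k\to k-1$ with probability $2/5$, for $k\ge1$;
- $k\to k+1$ with probability $1/10$, for $k<\ell$;
- for each gate $k$, a jump $k\to0$ with probability $1/(10L)$, and a jump $0\to k$ with probability $4^{-k}/(10L)$.

Otherwise the chain stays in place. It is reversible with respect to $\rho$.

*Offline bound.* We apply Lemma 5 with $D=20L$. For $x\ge1$, we have $\mathbb E_x2^{X_1}\le0.9\cdot2^x$. Thus, for $C$-warm $\mu$, the probability in (a) is at most

$$\sum_{x\ge k}C\rho(x)\,2^{x-k}\,0.9^D\le2C\,0.9^D\rho(k)\le\rho(k).$$

By path reversal, the probability in (b) equals

$$\frac{\rho(k)}{\rho(0)}\,\mathbb P_k(T_0\le D,\ T_0<T_k^+).$$

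If $k$ is a gate, the last probability is at least $1/(10L)$. Otherwise let $j\ge0$ be the largest multiple of $L$ below $k$. The chain first steps down with probability $2/5$. Strictly between $j$ and $k$, the process $4^{X_s}$ is a martingale and $X_s$ has drift $-3/10$. So the chain returns to $k$ before reaching $j$ with probability at most $1/4$, and its expected exit time is at most $10L/3$.

By Markov's inequality, it reaches $j$ before $k$ and within $14L$ steps with probability at least $1/2$. If $j>0$, it then jumps to 0 with probability $1/(10L)$. The total probability is at least $1/(50L)$, so (b) holds with $\kappa=2/5$. Hence $\tau_{\rm off}(C)=O(L)$.

*Online bound.* Let $U=\{k>\ell/2\}$. Then $C\rho(U)\le\frac43C2^{-\ell}\le0.01$. Let $\mu$ have density $u$ equal to $C$ on $U$ and constant elsewhere. It is $C$-warm, and $u\ge0.99+(C-1)\mathbf 1_U$. For $s\le\ell/4$, reversibility gives

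$$\frac{\mu P^s(\ell)}{\rho(\ell)}=\mathbb E_\ell u(X_s)\ge0.99+(C-1)\,\mathbb P_\ell(\text{no jump in }s\text{ steps}).\tag{15}$$

Let $Y$ be the chain started at $\ell$ with every jump replaced by staying in place. Let $V$ count its visits to gates before time $s$. During this period $Y$ cannot reach 0, and it can meet at most $s/L+1$ different gates. From any positive level, it reaches 0 without returning with probability at least $\frac25\cdot\frac34$. Hence $\mathbb EV\le\frac{10}3(s/L+1)$.

The holding probability of $Y$ is at least $1/2$. Given its path, each stay at a gate is therefore a suppressed jump with probability at most $1/(5L)$, independently of the others. Jensen's inequality and $\ell\le L^2\log C$ give

$$\mathbb P_\ell(\text{no jump in }s\text{ steps})\ge\Big(1-\frac1{5L}\Big)^{\mathbb EV}\ge e^{-s/L^2-1/L}\ge0.6\,C^{-1/2}.$$

Since $(C-1)/\sqrt C\ge1/\sqrt2$, the ratio in (15) is at least $1.4$.

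Take $t=\lfloor\ell/40\rfloor\ge1$ and $N=10t$. Then

$$\sum_{s=t}^{N-1}\mu P^s(\ell)\ge12.6\,t\rho(\ell).$$

If $\mu$ were balanceable by time $t$, (2) would bound this sum by $11t\rho(\ell)$, a contradiction.

The first inequality of (2) holds for any online upload law $\nu$ of $\mu$ with deadline $t$. If $\|\nu-\pi\|_{\rm TV}\le1/(10m)$, it bounds the sum by $N(\rho(\ell)+1/(10m))\le11t\rho(\ell)$. This is again a contradiction. □

### Proof of (ii)

Put $\ell=\lfloor\log\log C\rfloor-1\ge6$ and $w_k=2^{-2^k}$ for $k\ge1$. There are at most $\frac43\sqrt C\le C$ APs.

From 0, move to 1 with probability $w_1$, move to each $k\ge2$ with probability $w_k/2$, and otherwise stay. From $1\le k<\ell$, move to $k+1$ with probability $w_k/2$, and otherwise to 0. From $\ell$, move to 0. Since $w_{k+1}=w_k^2$ for $k\ge1$, the law $\rho$ is stationary. The AP chain thus has a uniform stationary law, and every initial law is $C$-warm.

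Lemma 5 holds for every $\mu$ with $D=1$ and $\kappa=1/2$. Indeed, the probability in (a) is at most $w_k/2\le\rho(k)$, and that in (b) is at least $w_k/2\ge\rho(k)/2$. So $\tau_{\rm off}(C)=O(1)$.

Let $t=\lfloor\ell/2\rfloor\ge3$, and let $\mu$ be concentrated on level $\ell-t$. The path that climbs at every step gives

$$\mu P^t(\ell)\ge2^{-t}\frac{w_\ell}{w_{\ell-t}}\ge2^{2^t-t}\rho(\ell)>(2t+1)\rho(\ell).$$

This violates (2) with $N=t+1$, so $\mu$ is not balanceable by time $t$. □

### Proof of (iii)

Put $\ell=\lfloor\frac12\log m\rfloor-1\ge2$ and $w_k=4^{-k}$. From 0, move to 1 with probability $1/\ell$, and otherwise stay. From $1\le k<\ell$, move to $k+1$ with probability $1/4$, and otherwise to 0. From $\ell$, move to 0.

Here $\mathbb E_0T_0^+\le1+4/(3\ell)\le2$, and every path reaches 0 within $\ell$ steps. An excursion reaches $k$ with probability $4^{1-k}/\ell$, and does so within $\ell$ steps. Lemma 5 with $D=\ell$ and $\kappa=1$ gives offline deadline $O(\ell)$ from every start.

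Let $f(0)=0$ and $f(k)=4^k$ for $k\ge1$. Then $Pf\le f+4/\ell$, so every online rule from level 0 with deadline $t$ satisfies $\mathbb Ef(X_T)\le4t/\ell$. Attaining $\rho$ requires $\mathbb Ef(X_T)=\rho(f)\ge3\ell/4$. Hence $t\ge3\ell^2/16$. □
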